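# Tight First-Layer Bounds for Threshold Networks That Approximate the Chessboard in Every Window

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Neighbour Input Variation (NIV) counts adjacent inputs with different labels. It was proposed as a predictor of the first hidden layer size of a threshold network. For the chessboard labeling of $k$ attributes with $n$ values each, the original bounds differ by a factor of $k$. We determine the required size, up to constant factors, when the network must perform well in every cubic window of side $h$, for $2\le h\le n/2$. A layered network needs $\Theta(n\max\{k^{1/2},k^{2/3}h^{-1/3}\})$ first-layer units to reach a fixed fraction $\alpha\in(0,1)$ of the maximum NIV in every window. The same order is needed to compute the chessboard with a fixed error $\delta\in(0,1/2)$ in every window. The lower bound allows any depth and real weights, and one hidden layer attains it. For parity on $k$ bits, with fixed error and an arbitrary input perturbed at a fixed noise rate in $(0,1/2)$, the size is $\Theta(k^{2/3})$. It rises to $\Theta(k^{3/4})$ if all first-layer weights are $\pm1$. We do not settle the case of zero error.

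**INDEX TERMS** Data complexity, hyperplane arrangements, parity, smoothed analysis, threshold networks.

## I. INTRODUCTION

Data complexity measures aim to predict the resources that a classification problem demands [1]. Grillo *et al.* [2] proposed NIV for this purpose and related it to the *base* of a threshold network, which is the size of its first hidden layer. For the chessboard, which has maximum NIV, their inequality gives a base of at least $n-1$. Their construction uses $k(n-1)$ units.

An average over the whole domain explains only part of this gap. A base of $O(n\sqrt k)$ already reaches 99% of the maximum NIV, with a network that is constant on entire regions (see Section II).

Exact computation has been studied through the number of hyperplanes needed to cut all edges of the $k$-dimensional binary cube. The lower bound of order $\sqrt k$ [3] was raised to $k^{0.51}$ by Yehuda and Yehudayoff [4], and to $k^{2/3}/\log^{4/3}k$ by Klein [5]. Further improvements [6], [7] led to the bound $k/\log k$ of Wang and Zhang [8]; see also [9]. The known upper bounds are linear [10]. However, a single uncut edge suffices for these lower bounds. They do not tell us how wide a classifier must be if it may err occasionally but must be accurate in every region.

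In this paper, we answer that question. An adversary chooses a window, and the input is drawn at random from it, as in smoothed analysis [11]. For fixed accuracy, our contributions are the following:

- For $2\le h\le n/2$, the least base that gives high NIV, or small chessboard error, in every window of side $h$ is
$$\Theta\!\left(n\max\{k^{1/2},\,k^{2/3}h^{-1/3}\}\right).\tag{1}$$
- For parity on $k$ bits under a fixed noise rate in $(0,1/2)$, the least base is $\Theta(k^{2/3})$. Thus the nearly linear bounds for exact computation fail by a polynomial factor under noise.
- With first-layer weights $\pm1$, these orders become $\Theta(n\max\{k^{1/2},k^{3/4}h^{-1/2}\})$ and $\Theta(k^{3/4})$. Larger weights can therefore save a polynomial factor, while depth saves at most a constant factor.

Section II gives the definitions. Section III proves the general lower bounds. Section IV constructs matching networks and treats weights $\pm1$. Section V compares the results with earlier work, and Section VI concludes.

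## II. MEASURING VARIATION IN EVERY WINDOW

Let $A=\{0,\dots,n-1\}^k$. Two inputs are *adjacent* if they differ by one in a single coordinate. The *chessboard* $\Phi$ equals 1 when $\sum_i x_i$ is even and 0 otherwise. For $n=2$ it is the parity function.

Let $th(t)=1$ for $t>0$ and $th(t)=0$ otherwise. All networks are layered, so only the first hidden layer reads the input. Its units are $th(\ell_j(x))$, where
$$\ell_j(x)=\langle v_j,x\rangle+c_j,\qquad 1\le j\le b.$$
We discard constant units, so $v_j\ne0$. Two inputs with different outputs must be separated by one of these units. This is the only property of the later layers that our lower bounds use.

*Definition 1:* A *window of side* $h$ is a set $W=z+\{0,\dots,h-1\}^k$ contained in $A$. The *local NIV* $\nu_W(f)$ is the number of unordered adjacent pairs in $W$ with different values of $f$, divided by $|W|$.

For $W=A$ this is the NIV of [2]. Its maximum is $k(h-1)/h$, which $\Phi$ attains. For example, the labeling $1,0,1,1$ of four points on a line has NIV $1/2$. Its windows of side 2 have local NIV $1/2$, $1/2$ and $0$.

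*Definition 2:* We consider three requirements on a function $f$ on $A$.

1) It is *$\alpha$-varying at scale $h$* if $\nu_W(f)\ge\alpha k(h-1)/h$ in every window of side $h$.
2) It is *$\delta$-accurate at scale $h$* if it differs from $\Phi$ on at most a fraction $\delta$ of every window of side $h$.
3) For $n=2$, it is *$\delta$-accurate under noise $\rho$* if, for every $z\in A$, we have $\Pr(f(X)\ne\Phi(X))\le\delta$. Here $X$ is obtained by flipping each bit of $z$ independently with probability $\rho$.

All three are met with base $k(n-1)$ by a diagonal network of the kind used in [2], because
$$\Phi(x)=1+\sum_{t=1}^{k(n-1)}(-1)^t\,th\Big(\sum_i x_i-t+\tfrac12\Big).\tag{2}$$
Suppose that we keep only the units with $t$ within $Cn\sqrt k$ of the mean sum and replace the others by constants. By Chebyshev's inequality, the error on $A$ is $O(C^{-2})$. Yet, for large $k$, this network is constant on the small windows near the origin. Definition 2 excludes this behavior.

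Below, $c$ and $C$ are positive constants that may change between lines. They never depend on $n$, $k$, $h$ or the network.

## III. LOCAL NIV AND THE BASE OF THRESHOLD NETWORKS

The lower bound has two steps. We first find a location that few hyperplanes come near. We then choose a window near that location in which these hyperplanes cut few adjacent pairs.

Let $\mathcal K$ be the set of positive semidefinite $k\times k$ matrices with diagonal entries at most 1. For $\Gamma\in\mathcal K$, write $|v|_\Gamma=(v^T\Gamma v)^{1/2}$. Given a point $p$ and a scale $h$, put
$$t_j(\Gamma)=\min\left\{1,\ \frac{h^2|v_j|_\Gamma^2}{\ell_j(p)^2}\right\},$$
with value 1 if $\ell_j(p)=0$. This measures how easily a random displacement with covariance $h^2\Gamma$ reaches hyperplane $j$. The following theorem controls all such displacements at one point.

*Theorem 1:* Let $Q\subset\mathbb R^k$ be an axis-parallel cube of side $2L$.

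1) For every $h>0$ there is $p\in Q$ such that $\sum_j t_j(\Gamma)\le16bh/L$ for all $\Gamma\in\mathcal K$.
2) For every $w>0$ there is $p\in Q$ such that, for all $\Gamma\in\mathcal K$,
$$\sum_j\frac{w\,|v_j|_\Gamma}{\ell_j(p)^2+w^2}\le\frac{8b}{L}.$$

*Proof:* Let $\Gamma_0$ maximize $\prod_j|v_j|_\Gamma^2$ on the compact convex set $\mathcal K$. Put $D_j=|v_j|_{\Gamma_0}$, which is positive because $I\in\mathcal K$. Let $M=\sum_jv_jv_j^T/D_j^2$. Differentiating the logarithm of the product from $\Gamma_0$ toward $\Gamma$ gives $\operatorname{tr}(M\Gamma)\le b$ for all $\Gamma\in\mathcal K$.

Semidefinite duality [12], with both programs strictly feasible, states that
$$\max_{\Gamma\in\mathcal K}\operatorname{tr}(M\Gamma)=\min\Big\{\sum_i m_i:\ \operatorname{diag}(m)\succeq M\Big\}.$$
Adding $b/k$ to each entry of a minimizer, we obtain $m_i>0$ with $\sum_i m_i\le2b$ and $M\preceq\operatorname{diag}(m)$.

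Translate $Q$ so that its center is the origin. Let $\gamma=\pi/(2L)$, and let $\psi$ be a primitive of $\arctan$. For any positive widths $w_j$, consider
$$U(p)=\sum_j\frac{w_j}{D_j}\,\psi\Big(\frac{\ell_j(p)}{w_j}\Big)+\frac1\gamma\sum_i m_i\log\cos(\gamma p_i).$$
This function tends to $-\infty$ at the boundary of $Q$, so it has an interior maximizer $p$.

Put $\tau_i=\tan(\gamma p_i)$ and $\theta_j=\arctan(\ell_j(p)/w_j)$. The gradient vanishes at $p$, so $m_i\tau_i=\sum_j\theta_jv_{ji}/D_j$. Therefore
$$\sum_i m_i\tau_i^2=\sum_j\theta_j\frac{\langle v_j,\tau\rangle}{D_j}\le\frac\pi2\sqrt{b\,\tau^TM\tau}\le\frac\pi2\Big(b\sum_i m_i\tau_i^2\Big)^{1/2}.$$
It follows that $\sum_i m_i\tau_i^2\le\pi^2b/4$.

The Hessian at $p$ is negative semidefinite, which means that
$$\sum_j\frac{w_j}{D_j}\,\frac{v_jv_j^T}{\ell_j(p)^2+w_j^2}\preceq\gamma\operatorname{diag}\big(m_i(1+\tau_i^2)\big).$$
Taking the trace against any $\Gamma\in\mathcal K$ gives
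$$\sum_j\frac{w_j}{D_j}\,\frac{|v_j|_\Gamma^2}{\ell_j(p)^2+w_j^2}\le\gamma\Big(2+\frac{\pi^2}4\Big)b\le\frac{8b}L.\tag{3}$$

For item 1), take $w_j=hD_j$, add (3) for $\Gamma$ and for $\Gamma_0$, and use
$$t_j(\Gamma)\le\frac{h^2|v_j|_\Gamma^2+h^2D_j^2}{\ell_j(p)^2+h^2D_j^2}.$$
For item 2), take $w_j=w$ and combine (3) for $\Gamma$ and for $\Gamma_0$ by the Cauchy–Schwarz inequality. □

For the second step, suppose that each coordinate has two distributions $\mu_i^-$ and $\mu_i^+$ on the integers of $[p_i-2h,p_i+2h]$. We call them *ordered* if, for all $s$,
$$\omega_i(s):=\mu_i^+\big((s,\infty)\big)-\mu_i^-\big((s,\infty)\big)\ge0.$$
For $\sigma\in\{-,+\}^k$, let $P_\sigma=\prod_i\mu_i^{\sigma_i}$ and $G_j(\sigma)=P_\sigma(\ell_j>0)$. Let $\xi_j\in\{-1,1\}^k$ be the sign vector of $v_j$, with zero given the sign $+1$. Define
$$d_{ij}(\sigma)=\xi_{ji}\big(G_j(\sigma^{i\to+})-G_j(\sigma^{i\to-})\big),$$
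where $\sigma^{i\to\pm}$ is $\sigma$ with entry $i$ set to $\pm$. Each unit is monotone in each coordinate, so summation by parts gives
$$d_{ij}(\sigma)=\sum_s\omega_i(s)\,P_\sigma\big(\text{unit }j\text{ separates }X^{i\to s}\text{ and }X^{i\to s+1}\big)\ge0.\tag{4}$$

*Theorem 2:* Suppose that the distributions are ordered and that $\sum_jt_j(\Gamma)\le\lambda$ for all $\Gamma\in\mathcal K$. For every $\varepsilon>0$ there is a random pair $(\sigma,J)$, with $J\subseteq\{1,\dots,k\}$ and $\Pr(i\notin J)\le\varepsilon$ for each $i$, such that
$$\mathbb E\sum_{i\in J}\sum_jd_{ij}(\sigma)\le C_\varepsilon\,\lambda\sqrt{\min\{\lambda,k\}}.$$

*Proof:* Let $a=(a_1,\dots,a_b)$ be a probability vector, to be chosen later. Take independent standard Gaussian vectors $g\in\mathbb R^b$ and $g'\in\mathbb R^k$, and put
$$y=\sum_j\sqrt{a_j}\,g_j\xi_j,\qquad \sigma_i=\operatorname{sign}(y_i+\sqrt2\,g_i').$$
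Each $y_i$ is a standard Gaussian. Given $(g,g')$, draw $X$ from $P_\sigma$.

We first bound the probability that a unit differs between $p$ and $X$. Let $u_i(g)$ be the mean of $\mu_i^{\operatorname{sign}(y_i)}$ minus $p_i$. Since $|u_i|\le2h$, the matrix
$$\Gamma(a)=\tfrac12I+\frac1{8h^2}\,\mathbb E[uu^T]$$
belongs to $\mathcal K$. It is continuous in $a$ by dominated convergence.

Consider the operator $(TF)(g)=\mathbb E_{\tilde g}\,F\big((g+\sqrt2\,\tilde g)/\sqrt3\big)$, where $\tilde g$ is an independent copy of $g$. Gaussian hypercontractivity [13] states that $\|TF\|_4\le\|F\|_2$. Coordinate by coordinate, $\mathbb E[X-p\mid g]=Tu$. Hence
$$\big\|\mathbb E[\langle v_j,X-p\rangle\mid g]\big\|_4\le\|\langle v_j,u\rangle\|_2\le\sqrt8\,h\,|v_j|_{\Gamma(a)}.$$
Given $g$, the variable $\langle v_j,X-\mathbb E[X\mid g]\rangle$ is a sum of independent centered terms bounded by $4h|v_{ji}|$. Its fourth moment is at most $3(4h\|v_j\|_2)^4$, and $\|v_j\|_2\le\sqrt2\,|v_j|_{\Gamma(a)}$. Thus
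$$\|\ell_j(X)-\ell_j(p)\|_4\le Ch\,|v_j|_{\Gamma(a)}.$$

Write $t_j=t_j(\Gamma(a))$, and let $B_j$ be the event $th(\ell_j(X))\ne th(\ell_j(p))$. On $B_j$ we have $|\ell_j(X)-\ell_j(p)|\ge|\ell_j(p)|$, so $\Pr(B_j)\le Ct_j^2$. For any standard Gaussian $Z$ on this probability space, Hölder's inequality gives
$$\mathbb E[Z\,th(\ell_j(X))]\le\mathbb E[|Z|\mathbf 1_{B_j}]\le Ct_j^{3/2}.\tag{5}$$

The $t_j$ are positive and continuous in $a$. By Brouwer's fixed point theorem, we can choose $a$ with $a_j=t_j/\sum_{j'}t_{j'}$ for all $j$. In particular, $a_j\ge t_j/\lambda$.

Now let $H_j(y)=\mathbb E_{g'}G_j(\operatorname{sign}(y+\sqrt2\,g'))$ for $y\in\mathbb R^k$, and let $\varphi$ be the centered Gaussian density of variance 2. Given $y$, the signs $\sigma_i$ are independent, and $\Pr(\sigma_i=+\mid y)$ has derivative $\varphi(y_i)$. Therefore
$$S_j:=\mathbb E\sum_i\varphi(y_i)\,d_{ij}(\sigma)=\mathbb E\langle\xi_j,\nabla H_j(y)\rangle.$$
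Gaussian integration by parts in $g_j$ gives the first identity below. Differentiating the Gaussian kernel in $H_j$ gives the second:
$$\sqrt{a_j}\,S_j=\mathbb E\big[g_j\,th(\ell_j(X))\big],\qquad \sqrt{2/k}\;S_j=\mathbb E\Big[\frac{\langle\xi_j,g'\rangle}{\sqrt k}\,th(\ell_j(X))\Big].$$
By (5), these imply $S_j\le Ct_j\sqrt\lambda$ and $S_j\le Ct_j\sqrt k$. So $\sum_jS_j\le C\lambda\sqrt{\min\{\lambda,k\}}$.

Finally, take $J=\{i:|y_i|\le\varepsilon^{-1/2}\}$. Chebyshev's inequality gives $\Pr(i\notin J)\le\varepsilon$. On $J$ we have $\varphi(y_i)\ge\varphi(\varepsilon^{-1/2})$, and all $d_{ij}$ are nonnegative. □

We now apply these two theorems to a network.

*Theorem 3:* Fix $0<\alpha<1$ and $0<\delta,\rho<1/2$. Let a layered threshold network of base $b$ compute $f$.

1) If $2\le h\le n/2$ and $f$ is $\alpha$-varying or $\delta$-accurate at scale $h$, then $b\ge c\,n\max\{k^{1/2},k^{2/3}h^{-1/3}\}$.
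2) If $n=2$ and $f$ is $\delta$-accurate under noise $\rho$, then $b\ge c\,k^{2/3}$.

The constant $c$ depends only on the fixed parameters.

*Proof:* For item 1), put $\lambda=64bh/n$. There is $p\in[0,n-2h]^k$ with $\sum_jt_j(\Gamma)\le\lambda$ for all $\Gamma\in\mathcal K$. If $n>4h$, this follows from Theorem 1 with $L\ge n/4$. Otherwise $\lambda\ge b$, and $p=0$ works.

Let $\mu_i^-$ be uniform on $\lfloor p_i\rfloor+\{0,\dots,h-1\}$, and let $\mu_i^+$ be uniform on the next $h$ integers. These distributions are ordered, and each $P_\sigma$ is uniform on a window $W_\sigma$.

Let $X^i$ be obtained from $X$ by adding 1 to coordinate $i$ if $\sigma_i=-$, and subtracting 1 otherwise. Put $q_i(\sigma)=P_\sigma(f(X)\ne f(X^i))$. The pairs $\{X,X^i\}$ include all adjacent pairs of $W_\sigma$, so $\sum_iq_i(\sigma)\ge\nu_{W_\sigma}(f)$. Moreover, $X^i$ is also uniform on a window, so $\delta$-accuracy implies $q_i(\sigma)\ge1-2\delta$. Taking $\varepsilon=\alpha/8$ or $\varepsilon=(1-2\delta)/4$, according to the hypothesis, we have
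$$\sum_iq_i(\sigma)\ge4\varepsilon k\quad\text{for every }\sigma.\tag{6}$$

The step from $X$ to $X^i$ uses one of $h$ equally likely pairs $\{s,s+1\}$, independently of the other coordinates. Their weights $\omega_i(s)$ are $1/h,2/h,\dots,1$. At most a fraction $\varepsilon$ of these weights are below $\varepsilon$, so (4) gives
$$q_i(\sigma)\le\varepsilon+\frac1{\varepsilon h}\sum_jd_{ij}(\sigma).$$
Take $(\sigma,J)$ from Theorem 2. Use this bound for $i\in J$ and the bound $q_i\le1$ otherwise. With (6), we obtain
$$4\varepsilon k\le2\varepsilon k+\frac{C_\varepsilon}{\varepsilon h}\,\lambda\sqrt{\min\{\lambda,k\}}.$$
Hence $\lambda\ge c(kh)^{2/3}$ and $\lambda\ge ch\sqrt k$, which proves item 1).

For item 2), apply Theorem 2 with $p=0$, $h=1$ and $\lambda=b$. Let $\mu_i^-$ and $\mu_i^+$ be Bernoulli with means $\rho$ and $1-\rho$, and let $X^i$ be $X$ with bit $i$ flipped. Both $X$ and $X^i$ are noisy copies of fixed inputs, so (6) holds again. By (4), $q_i\le\sum_jd_{ij}/(1-2\rho)$. The same averaging gives $b^{3/2}\ge ck$. □

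## IV. NETWORKS THAT ATTAIN THE BOUNDS

A linear form with odd coefficients has the same parity as $\sum_ix_i$. Thus two units that detect one even value of such a form certify that $\Phi(x)=1$. We use many nearly orthogonal forms, so that most of them are small at any input, and we test only a sparse progression of their values. A few large coefficients amplify the randomness of the input, so that no window can avoid these progressions.

The construction works for a wider class of distributions. Write $[\theta]=\min\{1,h\|\theta\|\}$, where $\|\theta\|$ is the distance to the nearest integer. This function is even and subadditive.

*Definition 3:* An integer random variable $X$ is *$(h,\kappa)$-spread* if $|\mathbb Ee^{2\pi\mathrm i\theta X}|\le e^{-\kappa[\theta]^2}$ for all real $\theta$.

For example, a bit with mean $t$ has squared transform $1-4t(1-t)\sin^2\pi\theta$. It is therefore $(2,\rho)$-spread when $\rho\le t\le1-\rho$.

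A uniform variable on $h\ge2$ consecutive integers is $(h,\kappa)$-spread with an absolute $\kappa>0$. For $h\|\theta\|\ge1$, its transform has modulus at most $1/(2h\|\theta\|)\le1/2$. For $h\|\theta\|<1$, an independent copy $X'$ gives
$$1-|\mathbb Ee^{2\pi\mathrm i\theta X}|^2\ge8\|\theta\|^2\,\mathbb E\big[(X-X')^2;\ |X-X'|\le h/2\big]\ge ch^2\|\theta\|^2.$$

*Theorem 4:* Fix $\kappa,\delta>0$, and let $2\le h\le n$. There is a threshold network with one hidden layer and base at most
$$C\,n\max\{k^{1/2},k^{2/3}h^{-1/3}\}$$
whose output $f$ satisfies $\Pr(f(X)\ne\Phi(X))\le\delta$ for every random $X\in A$ with independent $(h,\kappa)$-spread coordinates. With first-layer weights $\pm1$, a base of $C\,n\max\{k^{1/2},k^{3/4}h^{-1/2}\}$ suffices. The constant $C$ depends only on $\kappa$ and $\delta$.

*Proof:* We choose constants in this order: a small $\eta>0$, a power of two $K\ge1/\eta$, a large integer $M$, a small $c_0>0$, and a large $k_0$. For $k\le k_0$, use (2). Decreasing $h$ preserves the spread property, so we may assume that $2\le h\le\sqrt k$, allowing real $h$.

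*The linear forms.* Let $\Lambda=(k/h^2)^{1/3}\ge1$. Let $q$ be the largest power of two not exceeding $c_0k/\Lambda=c_0(kh)^{2/3}$. Put $F=Kq$ and $r=\lfloor k/(6F)\rfloor$. Let $H$ be a Hadamard matrix of order $F$, so that its entries are $\pm1$ and $HH^T=FI$.

Let $d=\lfloor\log_2\Lambda\rfloor$. Form a list $\mathcal U$ that contains, for each $0\le e\le d$, exactly $M(e+1)$ copies of
$$u_e=\left\lceil\frac{q}{2^{e+3}h}\right\rceil.$$
For small $c_0$, its length is at most $2M\Lambda\le r$. In particular, $rF\ge k/12$. Since $q/h\ge c_0\sqrt k/2$ and $\Lambda\le k^{1/3}$, the sum of the list is at most $Mq/h$ for large $k_0$.

Split the coordinates into two halves whose sizes differ by at most one. Each half contains at least $3r$ disjoint blocks of $F$ coordinates. For each half, build a matrix with $F$ rows as follows:

- For each entry $u$ of $\mathcal U$, one block receives the matrix $H+2uI$ and a partner block receives $H$.
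- All remaining full blocks receive $H$. There are at least $r$ of them.
- The leftover coordinates receive distinct columns of $H$.

Row $s$ defines a linear form $Y_s$ on the first half and a form $Y_s'$ on the second. Put $L_s=Y_s+Y_s'$. All coefficients of $L_s$ are odd.

Within a half, each column of $H$ is used at most $k/F$ times. Without the terms $2uI$, the vector $(Y_s(x))_s$ therefore equals $Hz$ with $|z_s|\le kn/F$, and its squared norm is at most $(kn)^2$. The terms $2uI$ change each entry by at most $2Mnq/h$. Hence, for every $x\in A$,
$$\frac1F\sum_sY_s(x)^2\le R^2,\qquad R:=\frac{kn}{\sqrt F}+\frac{2Mnq}h\le Cnk^{2/3}h^{-1/3}.\tag{7}$$
The same holds for $Y_s'$.

*Their distribution modulo $2q$.* We claim that, for $s\ne s'$,
$$\big|\mathbb Ee^{2\pi\mathrm i(\theta Y_s+\theta'Y_{s'})}\big|\le\Omega(2\theta)\,\Omega(2\theta'),\tag{8}$$
where
$$\Omega(\phi)=\exp\Big(-\frac{\kappa k}{96}[\phi]^2-\frac\kappa2\sum_{u\in\mathcal U}[u\phi]^2\Big).$$
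The left side of (8) is at most $\exp(-\kappa\sum_i[\beta_i]^2)$, where $\beta_i$ is the coefficient of $x_i$ in $\theta Y_s+\theta'Y_{s'}$. Two distinct rows of $H$ agree in half of their entries. So each unpaired full block contributes to this sum
$$\frac F2\big([\theta+\theta']^2+[\theta-\theta']^2\big)\ge\frac F8\big([2\theta]^2+[2\theta']^2\big).$$
In a block $H+2uI$ and its partner, the two coefficients in column $s$ differ by $2u\theta$. Together they contribute at least $[2u\theta]^2/2$. Column $s'$ likewise contributes at least $[2u\theta']^2/2$. This proves (8). It also holds for the forms $Y'$, and by independence for the forms $L$.

Next we show that
$$\sum_{j=1}^{q-1}\Omega(j/q)\le\eta.\tag{9}$$
By symmetry, consider $j\le q/2$. First suppose that $2^e\le j<2^{e+1}$ with $e\le d$. Then $j\le2k^{1/3}\le q/4$, so
$$\frac1{8h}\le\frac{u_ej}q\le\frac1{4h}+\frac jq\le\frac12.$$
Thus $[u_ej/q]\ge1/8$. These terms sum to at most $\sum_{e\ge0}2^e\exp(-\kappa M(e+1)/128)$, which is below $\eta/4$ for large $M$.

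Every other $j$ exceeds $\Lambda$, so $k(hj/q)^2\ge j^2/(c_0^2\Lambda)\ge j/c_0^2$. These terms sum to at most
$$k\,e^{-\kappa k/96}+\sum_{j\ge1}e^{-\kappa j/(96c_0^2)}.\tag{10}$$
This is below $\eta/4$ for small $c_0$ and large $k_0$, which proves (9).

Let $E_s$ be the event that $2q$ divides $L_s(X)$. We apply Fourier inversion over the multiples of $1/(2q)$ modulo 1. The map $\theta\mapsto2\theta$ is two-to-one on these frequencies, so (8) and (9) control all terms with a frequency outside $\{0,1/2\}$. Since all coefficients are odd, the pairs $(0,0)$ and $(1/2,1/2)$ each contribute 1. The two mixed pairs each contribute at most $e^{-\kappa k}\le\eta$ in absolute value. Taking $\theta'=0$ for a single form, we obtain
$$|2q\Pr(E_s)-1|\le3\eta,\qquad (2q)^2\Pr(E_s\cap E_{s'})\le2+14\eta.\tag{11}$$
The same inversion shows that $Y_s$ and $Y_s'$ each take any given residue modulo $2q$ with probability at most $(2+2\eta)/(2q)\le2/q$.

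*The network.* Put $T=R/\sqrt\eta$ and
$$Z(x)=\sum_{s=1}^F\ \sum_{\substack{t\in2q\mathbb Z\\ |t|\le2T}}\Big(th\big(L_s(x)-t+\tfrac12\big)-th\big(L_s(x)-t-\tfrac12\big)\Big).$$
The output is $f=th(Z)$. The base is at most $2F(2T/q+1)=4KT+2Kq$. By (7) and $h\le n$, this is at most $Cnk^{2/3}h^{-1/3}$.

The sum $Z(X)$ counts the indices $s$ for which $E_s$ holds and $|L_s|\le2T$. If $|L_s|>2T$, then $|Y_s|>T$ or $|Y_s'|>T$. Conditional on either form, $E_s$ prescribes the residue of the other. By independence and (7),
$$\sum_s\Pr\big(E_s,\ |L_s|>2T\big)\le\frac2q\cdot\frac{2FR^2}{T^2}=4K\eta.$$
With (11) and $K\ge1/\eta$, this gives
$$\mathbb EZ\ge\frac K2(1-11\eta),\qquad \mathbb EZ^2\le\frac{K^2}4(2+18\eta).$$
By the Cauchy–Schwarz inequality, $\Pr(Z>0)\ge(1-11\eta)^2/(2+18\eta)$.

We have $f\le\Phi$ everywhere, and $\Pr(\Phi(X)=1)\le1/2+\eta$. The error is therefore at most
$$\frac12+\eta-\frac{(1-11\eta)^2}{2+18\eta},$$
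which is below $\delta$ for small $\eta$.

*Weights $\pm1$.* Leave $\mathcal U$ empty, and let $q$ be the largest power of two not exceeding $c_0h\sqrt k$. We still have $r\ge1$, because $h\le\sqrt k$. Now $k(hj/q)^2\ge j/c_0^2$ for every $j\ge1$, so (10) alone proves (9). We can take $R=kn/\sqrt F\le Cnk^{3/4}h^{-1/2}$. Also $q\le n\sqrt k\le nk^{3/4}h^{-1/2}$. The rest of the proof is unchanged. □

The main result follows.

*Theorem 5:* Fix $0<\alpha<1$ and $0<\delta,\rho<1/2$. For $2\le h\le n/2$, the least base of a layered threshold network that is $\alpha$-varying at scale $h$ has the order (1). The same holds for networks that are $\delta$-accurate at scale $h$. For $n=2$, the least base for $\delta$-accuracy under noise $\rho$ is $\Theta(k^{2/3})$. One hidden layer attains all these orders.

*Proof:* Theorem 3 gives the lower bounds. Theorem 4 and the examples after Definition 3 give the accurate networks. Each input has at most $2k$ neighbors, so error $\delta'$ in a window implies
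$$\nu_W(f)\ge\frac{k(h-1)}h-2k\delta'\ge(1-4\delta')\frac{k(h-1)}h.$$
Taking $\delta'=(1-\alpha)/4$ gives an $\alpha$-varying network. □

The network (2) has weights of one magnitude. The last theorem gives the price of that restriction.

*Theorem 6:* In Theorem 5, suppose that every first-layer weight must be $+1$ or $-1$, with arbitrary biases and later layers. Then the least base is $\Theta(n\max\{k^{1/2},k^{3/4}h^{-1/2}\})$ for the two window requirements, and $\Theta(k^{3/4})$ under noise $\rho$.

*Proof:* The upper bounds follow from Theorem 4 as before. For the lower bounds, Theorem 3 covers bounded $k$ and windows with $h>\sqrt k$. So assume that $k\ge4$ and $h\le\sqrt k$, taking $h=2$ in the binary case.

For windows, let $Q=[(h-1)/2,\ (h-1)/2+n-h-1]^k$. In the binary case, let $Q=[\rho,1-\rho]^k$. In both cases the half side $L$ is at least $cn$. Apply item 2) of Theorem 1 with $w=h\sqrt k$, and put $r_j=w/(\ell_j(p)^2+w^2)$.

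The matrix $\Gamma=\sum_jr_j^2v_jv_j^T/\sum_jr_j^2$ belongs to $\mathcal K$, and $|v_j|_\Gamma\ge kr_j/(\sum_{j'}r_{j'}^2)^{1/2}$. Hence
$$k\Big(\sum_jr_j^2\Big)^{1/2}\le\frac{8b}L.\tag{12}$$

We choose $X$ with independent spread coordinates, mean $p$, and $|X_i-p_i|\le h$. In the binary case, take independent bits; their law is a mixture of noisy copies of fixed inputs. For windows, round each $p_i-(h-1)/2$ up or down at random, preserving its mean, and add a uniform element of $\{0,\dots,h-1\}$. This gives a mixture of windows, each of which can be shifted up by one in any coordinate.

The argument for (6) shows that, with probability at least $c$, some unit separates $X$ from a neighbor. That unit satisfies $|\ell_j(X)|\le1$.

Write $\ell_j(X)-\ell_j(p)=Z_1+Z_2$, where the independent centered sums $Z_1$ and $Z_2$ each involve at least $k/3$ coordinates. Their fourth moments are at most $3w^4$. By Fourier inversion and $w\le k$, each of their values has probability at most
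$$\int_0^1e^{-\kappa k[\theta]^2/3}\,d\theta\le C/w.$$
Given one sum, the event $|\ell_j(X)|\le1$ leaves at most three values for the other. If $|\ell_j(p)|\ge w$, this event also forces one sum to have absolute value at least $|\ell_j(p)|/4$. Thus
$$\Pr(|\ell_j(X)|\le1)\le\frac Cw\min\Big\{1,\frac{w^4}{\ell_j(p)^4}\Big\}\le Cwr_j^2.$$
Summing and using (12), we get $c\le Cwb^2/(kL)^2$. Therefore $b\ge cnk^{3/4}h^{-1/2}$. □

## V. DISCUSSION

Table 1 places the binary results between the average case and the exact case.

**TABLE 1.** Least base for parity on $k$ bits, for fixed $0<\delta,\rho<1/2$.

| Requirement | Least base | Source |
|---|---|---|
| Error $\delta$ on a uniform input | $\Theta(k^{1/2})$ | [3] and truncation of (2) |
| Error $\delta$ under noise $\rho$ at every input | $\Theta(k^{2/3})$ | Theorem 5 |
| The same, with first-layer weights $\pm1$ | $\Theta(k^{3/4})$ | Theorem 6 |
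| No error | Between $ck/\log k$ and $k$ | [8] and (2) |

The closest earlier work is that of Klein [5]. He biases a product distribution by a random combination of vectors derived from the hyperplane normals. The exponent $2/3$ in the binary lower bound is his, and Theorem 2 builds on this idea. The new parts are the removal of the logarithms, the sharp dependence on $n$ and $h$, and the matching networks. These networks show that $2/3$ is the true exponent for inputs under fixed noise.

Finding a point away from many hyperplanes by maximization goes back to the plank theorems of Bang [14] and Ball [15]. Yehuda and Yehudayoff [4] brought this method to edge slicing. Theorem 1 is a variant for the case in which the hyperplanes are too numerous to avoid. In the construction, pairs of units that isolate a thin slab are classical [16]. The large coefficients play the role of dither in quantization [17].

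Two further consequences are worth noting. First, take $h=2$ in Theorem 3. Exact computation of the chessboard then needs a base of $\Omega(nk^{2/3})$ for all $n\ge4$. Replacing each attribute by a sum of $n-1$ bits, the result of [8] gives $\Omega(kn/\log(kn))$. Our bound is the stronger one when $\log n$ is much larger than $k^{1/3}$. This includes the limit $n\to\infty$ considered in [2].

Second, very little noise already allows a sublinear base. Let $1/k\le\rho\le1/2$, and group the $k$ bits into blocks of size between $\lceil1/\rho\rceil$ and $2\lceil1/\rho\rceil$. The noisy block sums are independent and $(2,1)$-spread. Applying Theorem 4 to them gives a $\delta$-accurate network under noise $\rho$ with base
$$O\big(k/(\rho k)^{1/3}\big),$$
where the constant depends only on $\delta$. This is $o(k)$ as soon as the expected number of flipped bits tends to infinity. We do not claim that this bound is tight when $\rho$ tends to zero.

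## VI. CONCLUSION

We have determined, up to constant factors, the first-layer size needed to keep NIV at a fixed fraction of its maximum in every window of side $2\le h\le n/2$. By Theorem 5, it falls from $nk^{2/3}$ for the smallest windows to $nk^{1/2}$ once $h\ge\sqrt k$. Approximating the chessboard in every window has the same cost. In this sense, local NIV is a tight measure of the width that the chessboard demands. Theorem 6 shows that the cost depends polynomially on whether large weights are allowed.

We leave the following questions open:

- Does exact computation of the chessboard need a base of $\Omega(kn)$?
- How does the base depend on $\alpha$ and $\delta$ when they tend to zero with $k$?
- What is the least base for parity when the noise rate tends to zero with $k$?
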